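# Which Symmetries Can One Hidden Layer Exploit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nachum and Yehudayoff initialized a network with one hidden layer so that SGD efficiently learns every symmetric Boolean function. We ask which other symmetry groups have such an initialization, and answer the question for all permutation groups. Only transpositions matter. If the classes of freely interchangeable coordinates have sizes $n_1,\dots,n_k$, then the best initialization costs $(\prod_i(n_i+1))^{\Theta(1)}$, with absolute constants in the exponent. When this product is superpolynomial, almost no invariant function can even be represented with an inverse polynomial margin, however few orbits the group has. The proof combines a structural theorem on permutation groups with a method for symmetrizing sign-rank lower bounds.

## 1. Introduction

Knowing the symmetries of a learning problem should help in designing a network for it. Nachum and Yehudayoff [NY] showed that this knowledge can be placed entirely in the initial weights. They constructed one hidden layer from which SGD learns any function on $X=\{0,1\}^n$ that is invariant under all permutations of the coordinates.

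Most problems have fewer symmetries. For $n\ge2$ and a group $G\le S_n$, let
$$\mathbb S_G=\{f:X\to\{\pm1\}\ :\ f(gx)=f(x)\text{ for all }g\in G,\ x\in X\}.$$
*For which groups $G$ does $\mathbb S_G$ have a good initialization?*

The VC dimension of $\mathbb S_G$ is the number of orbits of $G$ on $X$, so this number governs generalization. For expressiveness and training, a different number turns out to be decisive. Call two coordinates *twins* if swapping them changes no function in $\mathbb S_G$. This is an equivalence relation. If its classes have sizes $n_1,\dots,n_k$, put
$$Y=Y(G)=\prod_{i=1}^k(n_i+1).$$
Then $n+1\le Y\le 2^n$. The number $Y$ counts the orbits that remain after discarding every symmetry except the swaps of twins.

We write a network with one hidden layer, and its total weight, as
$$N(x)=b+\sum_{i=1}^\ell\mu_i\,\sigma(w_i\cdot x+b_i),\qquad \|N\|=|b|+\sum_{i=1}^\ell|\mu_i|\max_{x\in X}|\sigma(w_i\cdot x+b_i)|.$$

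**Theorem 1.** *There is an absolute constant $c>0$ such that every $G\le S_n$ has the following two properties.*

1. *Some ReLU network with $Y$ hidden neurons has an initialization from which SGD learns $\mathbb S_G$. For any target in $\mathbb S_G$ and any distribution, training on a sample of size at least $(Y+\ln(1/\delta))/\epsilon$ ends after $O(Y^4)$ updates. With probability at least $1-\delta$, the true error is then at most $\epsilon$.*

2. *All but a $2^{-\sqrt n/2}$ fraction of the functions $f\in\mathbb S_G$ satisfy the following, for every network $N$ with one hidden layer.*

   *(a) If $\sigma$ is monotone and $fN\ge1$ on $X$, then $\|N\|\ge cY^c/n^2$.*

   *(b) If $\sigma$ is arbitrary, all $w_i\in\mathbb Z^n$, and $fN>0$ on $X$, then $1+\ell+\sum_i\|w_i\|_1\ge cY^c/n^2$.*

Part 1 is a direct adaptation of [NY]. The contribution is Part 2, which says that for no group can this adaptation be improved more than polynomially. In (a), the width and the hidden weights are unrestricted. In (b), no margin is required and the output weights are unrestricted. The network need not have any symmetry of its own.

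To state the answer in terms of training, call an initialized ReLU network, together with a step size and a hinge loss, *$K$-good* for $G$ if:

- it has one hidden layer of at most $K$ neurons, and the confidence parameter of the loss is at least $1/K$;
- on every sequence of examples labeled by a function in $\mathbb S_G$, SGD makes at most $K$ updates, and all weights and biases stay in $[-K,K]$.

Let $K(G)$ be the infimum of the possible $K$. The analysis in [NY] gives $K(S_n)\le\mathrm{poly}(n)$.

**Corollary.** *For every $G\le S_n$, we have $K(G)=Y(G)^{\Theta(1)}$, with absolute constants.*

For example, a family of transitive groups has efficient initializations exactly when the coordinates split into a bounded number of blocks, inside each of which every invariant function is fully symmetric.

The lower bound comes from communication complexity. A split $[n]=I\sqcup J$ turns a function on $X$ into a matrix with rows $x_I$ and columns $x_J$. The *sign-rank* of $f$ is the least rank of a real matrix $F$ with $fF>0$ everywhere. Each $f\in\mathbb S_G$ has at most $Y$ distinct rows, so its sign-rank is at most $Y$.

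**Theorem 2.** *There is an absolute constant $c>0$ such that every $G\le S_n$ has a split under which all but a $2^{-\sqrt n/2}$ fraction of $\mathbb S_G$ have sign-rank at least $Y^c/(3\sqrt n)$.*

The proof has two steps. For a partition $\mathcal P$ of $[n]$, let
$$V(\mathcal P)=\sum_{P\in\mathcal P}\log|P|,\qquad D_G(\mathcal P)=|\{g\mathcal P:g\in G\}|,$$
where logarithms are base 2. A partition supports a function resembling the inner product, of hardness $2^{\Omega(V)}$. This function need not be invariant, and summing its $D_G$ images could make them cancel. The first step shows that cancellation can be avoided, at a loss polynomial in $D_G$. The second step finds a partition for which this loss is affordable.

**Theorem 3.** *For every $0<\eta\le1$ there is $c>0$ such that every $G\le S_n$ has a partition with $V(\mathcal P)\ge c\log Y$ and $D_G(\mathcal P)\le2^{\eta V(\mathcal P)}$.*

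### 1.1 Background

The effect of initialization on learning parity was studied further in [ACHK]. For general groups, Kiani et al. [KLLJW] proved a statistical query lower bound for $\mathbb S_G$. Their bound never exceeds the number of orbits, whereas $Y$ can be exponential when that number is polynomial. The limitations in [MFSL] and [Bh] concern architectures that are constrained to be invariant.

Clote and Kranakis [CK] related invariance groups to circuit complexity. Babai, Beals and Takácsi-Nagy [BBT] showed that, with no restriction on depth, the circuit size needed for $\mathbb S_G$ is polynomially related to the number of orbits. Theorem 1 identifies the corresponding parameter for one hidden layer. Babai and Pyber [BP] showed that groups with few orbits have large alternating composition factors. These factors are the main difficulty in Theorem 3.

The closest lower bounds concern one group, which permutes $n/2$ pairs of bits. The inner product is hard for depth-two circuits and networks under restrictions like those in Theorem 1 [HMPST, Ni, F, FKLMSS, MCPZ]. Sherstov [Sh] bounded the sign-rank of all symmetric predicates of the bitwise AND, and [GKS] studied the communication complexity of general functions invariant under this group. We know of no earlier characterization for arbitrary groups.

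We use two published results beyond textbook facts.

**Fact A** ([FKLMSS], extending [F]). If a real $p\times q$ matrix $F$ has all entries of absolute value at least 1, then its sign pattern has sign-rank at least $\sqrt{pq}/\|F\|_{\rm op}$.

**Fact B** ([Ba]; see also [Ma]). A primitive permutation group of degree $m$ that does not contain $A_m$ has order $2^{o(m)}$.

## 2. Representations

We first represent all invariant functions with $Y$ neurons, and then turn to the obstructions to doing better.

### 2.1 ReLU

Let $B_1,\dots,B_k$ be the twin classes, and define
$$L(x)=\sum_{i=1}^k|x_{B_i}|\prod_{j<i}(n_j+1)\ \in\{0,\dots,Y-1\}.$$
This linear form determines every Hamming weight $|x_{B_i}|$. Let $v_x\in\mathbb R^Y$ have the coordinates $\mathrm{ReLU}(L(x)-j)$ for $-1\le j\le Y-2$.

**Lemma 1.** *For each $f\in\mathbb S_G$ there is $a\in[-4,4]^Y$ with $f(x)=a\cdot v_x$ for all $x$.*

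*Proof.* Write $f=g\circ L$, and set $g=0$ on the negative integers. Take $a_j=g(j+1)-2g(j)+g(j-1)$. Telescoping gives $\sum_{j<t}a_j(t-j)=g(t)$. ∎

### 2.2 Networks Have Small Sign-Rank

The next lemma uses standard arguments; compare [Ni, FKLMSS, BES].

**Lemma 2.** *Fix any split. Under the hypotheses of Theorem 1(2a), $f$ has sign-rank $O(n^3\|N\|^2)$. Under those of (2b), it has sign-rank at most $1+\ell+\sum_i\|w_i\|_1$.*

*Proof.* In case (b), the matrix of neuron $i$ has at most $1+\|w_i\|_1$ distinct rows, and the claim follows.

In case (a), a neuron $g$ with values $a_1<\dots<a_t$ on $X$ equals $a_1+\sum_{j>1}(a_j-a_{j-1})\mathbf 1_{g\ge a_j}$. Hence $N$ is a combination of indicators of halfspaces, with total absolute coefficient at most $3\|N\|$.

Write a halfspace as $\alpha(x_I)>\alpha'(x_J)$. Replacing values by their ranks, we may assume that $\alpha,\alpha'$ are integers with $n+1$ bits. Its indicator is then
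$$\sum_{j=1}^{n+1}\mathbf 1[\alpha_{<j}=\alpha'_{<j}]\ \alpha_j(1-\alpha'_j).$$
If $\xi$ assigns independent random signs to bit strings, the equality indicator is $\mathbb E\,\xi(\alpha_{<j})\xi(\alpha'_{<j})$.

Thus $N/(3(n+1)\|N\|)$ is the expectation of a random matrix of rank at most one with entries in $[-1,1]$. By Hoeffding's inequality and a union bound over $X$, some sum of $O(n^3\|N\|^2)$ such matrices has the sign of $f$ everywhere. ∎

### 2.3 Symmetrizing Without Cancellation

**Lemma 3.** *There is an absolute constant $0<\kappa\le1$ with the following property. Let $\mathcal P$ be a partition of $[n]$, let $T=2^{\kappa V(\mathcal P)}$, and suppose that $D_G(\mathcal P)\le\sqrt T$. Then there are a split and a $G$-invariant $F:X\to\mathbb R$ such that*
$$|F|\ge1\text{ on }X\qquad\text{and}\qquad\|F\|_{\rm op}\le3\cdot2^{n/2}/\sqrt T.$$

*Proof.* For a complex matrix $A$ associated with a split, define
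$$\|A\|_\square^4=\mathop{\mathbb E}_{y,y',z,z'}A(y,z)\overline{A(y,z')}\,\overline{A(y',z)}A(y',z').$$
The norm $\|A\|_\square$ is $2^{-n/2}$ times the Schatten 4-norm, so it is at least $2^{-n/2}\|A\|_{\rm op}$. Choose the split $I$ uniformly at random. Write $e(t)=e^{2\pi it}$ and
$$Q_{\mathcal P}(x)=\sum_{P\in\mathcal P}\binom{|x_P|}{2}.$$

*One partition.* For a cell $P$, put $U=|y_{P\cap I}|-|y'_{P\cap I}|$ and $U'=|z_{P\cap J}|-|z'_{P\cap J}|$. This cell contributes $UU'$ to the alternating sum of $Q_{\mathcal P}$ over the four corners. Different cells are independent, so
$$\tau(\theta):=\mathbb E_I\|e(\theta Q_{\mathcal P})\|_\square^4=\prod_{P\in\mathcal P}\tau_{|P|}(\theta),\qquad \tau_{|P|}(\theta)=\mathbb E\,e(\theta UU').$$
Averaging first over $z,z'$ gives $\tau_{|P|}(\theta)=\mathbb E\cos^{2|P\cap J|}(\pi\theta U)>0$.

We also have $\int_0^1\tau_{|P|}=\Pr[UU'=0]$. This probability is less than 1 when $|P|\ge2$. It is $O(|P|^{-1/2})$, because each of $U,U'$ is a lazy random walk with $|P|$ steps. It is therefore at most $|P|^{-8\kappa}$ for some absolute $\kappa>0$. Concavity of the logarithm gives
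$$\int_0^1\log\tau(\theta)\,d\theta\le-8\log T.\tag{1}$$

*Summing the images.* Let $D=D_G(\mathcal P)$, and define the invariant function
$$A_\theta(x)=\tau(\theta)^{-1/4}\sum_{\mathcal P'\in G\mathcal P}e(\theta Q_{\mathcal P'}(x)).$$
All images of $\mathcal P$ have the same $\tau$. By the triangle inequality, $\mathbb E_I\|A_\theta\|_\square^4\le D^4$.

For fixed $x$, the sum is $p_x(e(\theta))$ for a nonzero polynomial $p_x$ with integer coefficients. By Jensen's formula, $\int_0^1\log|p_x(e(\theta))|\,d\theta$ is at least the logarithm of the leading coefficient, which is nonnegative. Together with (1) and concavity, this shows that for every $x$,
$$\int_0^1|A_\theta(x)|^2\,d\theta\ge T^4.\tag{2}$$

*Mixing the frequencies.* Let $(\Gamma(x))_{x\in X}$ be a centered, circularly symmetric complex Gaussian vector, independent of $I$, with covariance
$$\mathbb E\,\Gamma(x)\overline{\Gamma(x')}=\int_0^1A_\theta(x)\overline{A_\theta(x')}\,d\theta.$$
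It is almost surely invariant, since $\Gamma(gx)-\Gamma(x)$ has variance zero.

For fixed $I$, Wick's formula writes $\mathbb E_\Gamma\|\Gamma\|_\square^4$ as a sum of two terms. One is
$$\mathop{\mathbb E}_{z,z'}\Big|\int_0^1\mathop{\mathbb E}_yA_\theta(y,z)\overline{A_\theta(y,z')}\,d\theta\Big|^2\le\int_0^1\|A_\theta\|_\square^4\,d\theta,$$
and the other is the same with rows and columns exchanged. Hence $\mathbb E_{I,\Gamma}\|\Gamma\|_\square^4\le2D^4$.

Let $F_0=\operatorname{Re}\Gamma/T$. By (2), each $F_0(x)$ is normal with variance at least $T^2/2$, so $\Pr[|F_0(x)|<1]\le2/T$. Obtain $F$ by replacing each entry of absolute value less than 1 by its sign. (Exceptional small entries are also handled in [RS].) Bounding the operator norm of this change by its Frobenius norm, we get
$$\mathbb E\,2^{-n/2}\|F\|_{\rm op}\le2^{1/4}D/T+\sqrt{2/T}<3/\sqrt T.$$
Some outcome has the required properties. ∎

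## 3. Partitions

This section proves Theorem 3. To allow an induction, we contract the twin classes to points.

Let $G$ be a permutation group on a finite set $\Omega$ whose points carry $G$-invariant positive integer *masses*. The mass of a set is the sum over its points, and now $V(\mathcal P)=\sum_P\log\mathrm{mass}(P)$. Call $G$ *reduced* if it does not contain the alternating group on any five points of mass 1, acting trivially elsewhere. Subgroups of reduced groups are reduced.

**Lemma 4.** *For every $0<\eta\le1$ there is $c>0$ such that every reduced group on a set $\Omega$ of mass at least 2 has a partition with*
$$\eta V(\mathcal P)-\log D_G(\mathcal P)\ge c|\Omega|+\eta/8.$$

The additive term is what keeps $c$ from deteriorating in the induction.

*Proof of Theorem 3, given Lemma 4.* The group $G$ permutes the $k$ twin classes. Give each class its size as mass. We claim that the induced group is reduced. Otherwise, some element induces a 3-cycle of singleton classes. Multiplying it by swaps of twins shows that this 3-cycle of coordinates preserves every function in $\mathbb S_G$. A 3-cycle is transitive on each Hamming level of $\{0,1\}^3$, so the three coordinates are twins, a contradiction.

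Lemma 4 now gives a partition of $[n]$ with $V\ge ck$ and $D_G\le2^{\eta V}$. The partition into twin classes has $V\ge\log Y-k$ and $D_G=1$. Take whichever has the larger $V$. ∎

For the rest of the section, fix $\eta$ and put $\varepsilon=\eta2^{-4/\eta}/4$. By Fact B, there is $m_0\ge8$ such that every primitive group of degree $m\ge m_0$ and order at least $2^{\varepsilon(m-1)}$ contains $A_m$. A further constant $S\ge1$, depending only on $\eta$, is fixed in Lemma 7.

### 3.1 Giant Actions

An action $\rho:H\to S_m$ is *giant* if $m\ge7$ and its image contains $A_m$. We need three standard observations.

**(G1)** If finitely many normal subgroups of $H$ each have nontrivial image under a giant action, then the image of their intersection contains $A_m$. Indeed, each image contains the perfect group $A_m$, and the intersection contains the iterated commutator of the subgroups.

**(G2)** Giant actions with the same kernel agree up to relabeling, since the automorphisms of $A_m$ and $S_m$ are conjugations in $S_m$. If the kernels differ, then neither contains the other, since proper quotients of $A_m$ and $S_m$ have order at most 2.

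**(G3)** Let $\rho_i:H\to S_{m_i}$ be giant actions with distinct kernels, each nontrivial on $K\trianglelefteq H$. If the joint image of $K$ is a quotient of a subgroup of $S_s$, then $\sum_im_i\le3s$.

To see (G3), apply (G1) and (G2) to $K\cap\bigcap_{j\ne i}\ker\rho_j$. This shows that the joint image contains $\prod_iA_{m_i}$, so $\prod_i(m_i!/2)$ divides $s!$. The exponent of 2 is at least $m_i/3$ in $m_i!/2$, and at most $s$ in $s!$.

### 3.2 Choosing a Subgroup

Let $G$ be reduced. Define $\varphi(z)=\varepsilon+3\log(1+z/S)$. For $a,b>0$ and $m\ge1$,
$$\varphi(a+b)\le\varphi(a)+\varphi(b)-\varepsilon,\qquad\varphi(ma)\le\varphi(a)+3\log m,\qquad\varphi(a)\le\varepsilon+5a/S.\tag{3}$$
For $H\le G$, let $\Phi(H)$ be the sum of $\varphi(|O|)$ over the orbits $O$ of $H$ on $\Omega$. **Fix $H$ that maximizes $\Phi(H)-\log[G:H]$.** Comparing $H$ with $G$, and with any $K\le H$, gives
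$$\log[G:H]\le\Phi(H),\qquad\Phi(K)-\Phi(H)\le\log[H:K].\tag{4}$$

In each nontrivial orbit of $H$, choose a system of at least two blocks on which $H$ acts primitively. The blocks may be singletons. Merge the orbits whose chosen actions are giant with the same kernel, uniting corresponding blocks by (G2). Call the resulting sets, merged or not, *arrays*, and call their blocks *rows*. Every point of $\Omega$ is either fixed by $H$ or lies in exactly one array.

An array $A$ has $m_A$ rows, each with $s_A$ points and mass $r_A$. It consists of $k_A\le s_A\le r_A$ orbits, which contribute $\Phi_A$ to $\Phi(H)$. Let $\rho_A$ be the action on its rows, and call $A$ giant if $\rho_A$ is. We drop subscripts when the array is clear.

The choice of $H$ forces the rows to be short.

**Lemma 5.** *Every array satisfies*
$$\varepsilon k\le\log m,\qquad s\le2kSm^{1/3},\qquad\Phi_A\le k(4\log m+3).$$
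*If $m\ge m_0$, then the array is giant.*

*Proof.* Let the $i$-th orbit meet each row in $s_i$ points. Apply (4) to $K=\ker\rho_A$. The orbits of $K$ in $A$ lie inside rows, and by (3) splitting a set never lowers the potential. Hence
$$\sum_{i=1}^k\big(m\varphi(s_i)-\varphi(ms_i)\big)\le\log|\rho_A(H)|\le(m-1)\log m.$$
Each summand is at least $(m-1)\varepsilon$. This gives the bound on $k$ and the last claim.

Each summand is also at least $(m-1)\varphi(s_i)-3\log m$, so $\varphi(s_i)\le\log m+3$. Therefore $s_i\le2Sm^{1/3}$ and $\varphi(ms_i)\le4\log m+3$. ∎

Different arrays need not move independently. Write $H_{(A)}$ for the pointwise stabilizer of $A$. A giant array $B$ is *tied to* an array $A\ne B$ if $H_{(A)}\le\ker\rho_B$. A giant array that is tied to no array is *free*. By (G1), every even permutation of the rows of a free array is induced by an element of $H$ that fixes all points outside it.

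Let $t_A$ be the sum of $m_B$ over the arrays $B$ tied to $A$.

**Lemma 6.** $t_A\le3(s_A+m_0)$.

*Proof.* Put $K=\ker\rho_A$. First consider the arrays $B$ tied to $A$ with $\rho_B(K)\ne1$. The pointwise stabilizers $K_{(R)}$ of the rows $R$ of $A$ are normal in $K$, and their intersection is $H_{(A)}$. By (G1), one of them lies in $\ker\rho_B$. They are conjugate in $H$, so all of them do. Thus all these actions of $K$ factor through its action on a single row. By (G3), they contribute at most $3s_A$.

If some $B$ has $\rho_B(K)=1$, then $A$ is not giant by (G2), so $m_A<m_0$. All such actions of $H$ factor through $\rho_A$. By (G3), they contribute at most $3m_0$. ∎

### 3.3 Paying for the Index

The *plain partition* of an array consists of its rows if $r\ge2$, and of the whole array if $r=1$. It is $H$-invariant. Its contribution to $V$ is $u_A=m\log r$ in the first case and $u_A=\log m$ in the second. In both cases $u_A\ge1$.

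Call a giant array with $r=1$ a *line*. No line is free, because $H$ is reduced. Nothing is tied to a line, by (G2). Define the *price* of an array by
$$p_A=\begin{cases}\varepsilon&\text{if }A\text{ is a line},\\ \Phi_A+5t_A/S&\text{otherwise.}\end{cases}$$
A line $B$ has $\Phi_B\le\varepsilon+5m_B/S$, and the second term is included in the price of an array to which it is tied. So if $H$ has $q$ fixed points, then (4) gives
$$\log[G:H]\le q\varphi(1)+\sum_Ap_A.\tag{5}$$

**Lemma 7.** *There are $C_1$ and $S$, depending only on $\eta$, such that $\varphi(1)\le2\varepsilon$ and every array satisfies*
$$p_A\le C_1\sqrt{m_A}\qquad\text{and}\qquad p_A\le\eta u_A/2.$$

*Proof.* Taking $S\ge5/\varepsilon$ gives $\varphi(1)\le2\varepsilon$. Lemmas 5 and 6 give the first bound on $p_A$, with $C_1$ independent of $S$.

The second bound is clear for lines. It follows from the first if $\sqrt m\log r\ge2C_1/\eta$. For every remaining array, either $r=1$ and $m<m_0$, or $r\ge2$ and $\sqrt m\log r<2C_1/\eta$. So $m,r,s$ and $t_A$ are bounded independently of $S$. Choose $S$ so large that for all these arrays
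$$p_A\le\varepsilon k+5(ms+t_A)/S\le2\varepsilon k.$$
If $r\ge2^{4/\eta}$, then $2\varepsilon k\le2\log m\le\eta u_A/2$. Otherwise $2\varepsilon k\le2\varepsilon r\le\eta/2\le\eta u_A/2$. ∎

### 3.4 The Induction

On a large free array, the plain partition may be too coarse, so we subdivide the rows. The next lemma, proved in the appendix, bounds the number of images this creates.

**Lemma 8.** *Let $A$ be free with $m\ge2s+7$. Its rows can be identified, preserving masses, with a set $R$ that carries a reduced group $M$, so that the following holds. If a partition $\mathcal P_0$ of $R$ is copied into every row, then the resulting partition of $A$ has at most $s!\,D_M(\mathcal P_0)^m$ images under $H$.*

*Proof of Lemma 4.* Implicit constants below depend only on $\eta$. By Lemmas 5–7, each of $s_A,t_A,p_A$ is $O(\sqrt{m_A})$. Choose $m_1\ge m_0$ so that every array with $m\ge m_1$ satisfies
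$$m\ge2s+7\qquad\text{and}\qquad\log s!+p_A\le\eta m/16.\tag{6}$$
Call an array *large* if it is free and $m\ge m_1$.

We use induction on $|\Omega|$, with a constant $c\le\eta/8$ chosen below. If $|\Omega|=1$, then the only partition has $V\ge1$ and $D_G=1$, which suffices. Otherwise, build $\mathcal P$ as follows.

- Pair up the fixed points of $H$, leaving at most one singleton.
- On each large array, apply the induction hypothesis to the group $M$ of Lemma 8, and copy the resulting partition into every row. The rows have mass at least 2, since lines are not free.
- On every other array, use the plain partition.

We have $D_G(\mathcal P)\le[G:H]\,D_H(\mathcal P)$, and $D_H(\mathcal P)$ is at most the product of the numbers of images on the separate arrays. Using (5), we can therefore bound $\eta V-\log D_G$ one array at a time.

By (6), a large array contributes at least
$$m(cs+\eta/8)-\log s!-p_A\ge c|A|+\eta m/16.$$
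By Lemma 7, any other array contributes at least $\eta u_A/2$. The fixed points contribute at least $\eta\lfloor q/2\rfloor-2\varepsilon q$.

Put $z_A=m_A/8$ for large arrays and $z_A=u_A$ for the others, and let $Z=\lfloor q/2\rfloor+\sum_Az_A$. Then $Z\ge1$ and $q\le3Z$. Let $\Omega'$ be the union of the large arrays. Since $\varepsilon\le\eta/64$,
$$\eta V(\mathcal P)-\log D_G(\mathcal P)\ge c|\Omega'|+\eta Z/2-6\varepsilon Z\ge c|\Omega'|+\eta Z/8+\eta/8.\tag{7}$$

It remains to count the points outside $\Omega'$. There are at most $3Z$ fixed points. An array with $m<m_1$ has $O(1)=O(z_A)$ points. Every remaining array $B$ is tied to some array $A$, which is not a line. For each such $A$,
$$\sum_{B\text{ tied to }A}|B|=O\Big(\sum_Bm_B^{3/2}\Big)=O(t_A^{3/2})=O(m_A)=O(z_A).$$
The last step holds because an array that is not a line has $r\ge2$ or $m<m_0$.

Thus $|\Omega\setminus\Omega'|\le C_2Z$, where $C_2\ge1$ depends only on $\eta$ and not on $c$. With $c=\eta/(8C_2)$, inequality (7) completes the induction. ∎

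## 4. Training and Generalization

### 4.1 Specifications

We use the hinge loss $\max\{0,\beta-yN(x)\}$ with confidence $\beta$, batch size one and step size $h$. Both layers are trained. An *update* is a step on an example with positive loss. On a finite sample, training continues until a full pass makes no update.

For Part 1 of Theorem 1, initialize the hidden layer to compute $v_x$ from Section 2.1. Set the output weights $\mu$ and the bias $b$ to zero, and take $h=\beta=1/(2000Y^6)$.

### 4.2 Stability

The next lemma follows the stability argument of [NY], which builds on Novikoff's perceptron bound.

**Lemma 9.** *On any sequence labeled by $f\in\mathbb S_G$, SGD makes at most $320Y^4$ updates, and no parameter moves by more than 1. At all times, $L(x)=L(x')$ implies $|N(x)-N(x')|<\beta$.*

*Proof.* Put $d=1/(100Y^{7/2})$. Suppose that, before each of the first $t$ updates, every hidden vector $\tilde v_x$ is within distance $d$ of $v_x$. With $a$ from Lemma 1, we then have $f(x)\,a\cdot\tilde v_x\ge1/2$ and $\|(\tilde v_x,1)\|\le2Y^{3/2}$.

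An update adds $hy(\tilde v_x,1)$ to $(\mu,b)$. So after $t$ updates,
$$a\cdot\mu\ge ht/2,\qquad\|(\mu,b)\|^2\le t(2h\beta+4h^2Y^3)\le5h^2Y^3t.$$
Since $\|a\|\le4\sqrt Y$, this gives $t\le320Y^4$ and $\|(\mu,b)\|\le40hY^{7/2}$.

An update moves each hidden vector, and each hidden parameter, by at most $h(n+1)\|\mu\|\le hY\|\mu\|$. The total movement is therefore at most $12800h^2Y^{17/2}<d$. By induction, the supposition holds at all times.

Finally, if $L(x)=L(x')$, then $|N(x)-N(x')|\le2d\|\mu\|\le0.8\beta$. ∎

### 4.3 Main Result

*Proof of Theorem 2.* Apply Theorem 3 with $\eta=\kappa/2$, and then Lemma 3. We get a split and an invariant $F$, with $T=Y^{\Omega(1)}$. Let $f_0=\operatorname{sign}F$.

Call a Hamming level *heavy* if it contains at least a $1/(2(n+1))$ fraction of $X$. The heavy levels cover at least half of $X$, and no level contains more than a $1/\sqrt n$ fraction. So there are at least $\sqrt n/2$ heavy levels.

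In each heavy level, fix the most common value of $|x_I|$. This defines a submatrix with at least $2^n/(9n^2)$ entries. Passing to a submatrix does not increase the operator norm. By Fact A, the sign-rank of $f_0$ on this submatrix is at least $\sqrt T/(9n)$.

Sign-rank is submultiplicative under entrywise products. Hence, for each $f\in\mathbb S_G$, at least one of $f$ and $ff_0$ has sign-rank at least $T^{1/4}/(3\sqrt n)$ on the submatrix. Multiplication by $f_0$ permutes $\mathbb S_G$, so a uniform $f$ has this property with probability at least $1/2$. The restrictions of $f$ to different levels are independent. Thus all heavy levels fail with probability at most $2^{-\sqrt n/2}$. ∎

*Proof of Theorem 1.* Part 2 follows from Theorem 2 and Lemma 2, after decreasing $c$.

For Part 1, Lemma 9 shows that training ends. At that point $fN\ge\beta$ on the sample. By the same lemma, the network is correct on every input whose value of $L$ occurs in the sample. So the true error can exceed $\epsilon$ only if the sample misses a set of values of $L$ of probability more than $\epsilon$. For a sample of size $t$, this has probability at most $2^Ye^{-\epsilon t}\le\delta$. ∎

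*Proof of the Corollary.* Lemma 9 gives $K(G)\le2000Y^6$.

Conversely, take a $K$-good initialization. Present $n+1$ inputs of distinct Hamming weights, and label each so that $yN(x)\le0$ at that moment. These labels agree with a symmetric function, so $K\ge n+1$.

Next, take $f$ from Part 2 of Theorem 1, and cycle through $X$ until the updates stop. The final network satisfies $fN/\beta\ge1$ and
$$\|N/\beta\|\le K\big(K+K^3(n+1)\big)\le2K^5.$$
Hence $2K^7\ge cY^c$. Since $K,Y\ge3$, the constant factors in both bounds can be absorbed into the exponents. ∎

**Remark.** The lower bounds concern representation on the whole cube, and their exponent is very small. They also require either a margin or integer hidden weights. On the cube, a threshold gate is a difference of two ReLUs. Removing both requirements for the group that permutes pairs would therefore give a superpolynomial separation between threshold circuits of depths two and three. We do not claim this.

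## 5. Examples

The table compares the number of orbits with $Y$, for $n\ge4$.

| Symmetry | Orbits on $X$ | $Y$ |
|---|---|---|
| All permutations | $n+1$ | $n+1$ |
| Permutations within and among $k$ equal blocks, $2\le k\le n/2$ | $\binom{n/k+k}{k}$ | $(n/k+1)^k$ |
| Permutations of $n/2$ ordered pairs | $\binom{n/2+3}{3}$ | $2^n$ |

In the second row, $K(G)$ is polynomial exactly when $k$ is bounded. For $k=\sqrt n$, there are at most $4^{\sqrt n}$ orbits, while $K(G)=2^{\Theta(\sqrt n\log n)}$.

The twin classes of any transitive group have equal sizes. So its $Y$ also has the form $(n/k+1)^k$, which proves the criterion stated in the introduction.

## 6. Conclusion

Up to a fixed power, the construction of Nachum and Yehudayoff, applied to the classes of interchangeable coordinates, is the best initialization of one hidden layer for every permutation group. Further symmetries can reduce the amount of data needed exponentially, but they reduce the cost of the network by at most a fixed power. The obstacle is already present in representation, and it affects almost every invariant function.

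The cube has other symmetries, which flip coordinates as well as permute them. Parities are invariant under many of these and have small networks, so twins no longer tell the whole story. We leave open which parameter replaces $Y$ for such groups.

## Appendix. Free Arrays

The second step below is the classical commutator argument used in Bochert's theorem; see [DM].

*Proof of Lemma 8.* For a set $T$ of rows, let $E_T\le H$ be the subgroup that fixes every point of $\Omega$ outside those rows. Let $E=E_{[m]}$. It is normal in $H$, and since $A$ is free, $\rho_A(E)\supseteq A_m$.

*Step 1: if $|T|\ge s+4$, then $E_T$ induces every even permutation of $T$.* Use downward induction on $|T|$. For $i\notin T$, the stabilizer of row $i$ in $E_{T\cup\{i\}}$ induces every even permutation of $T$. The group $E_T$ is the kernel of its action on row $i$, so it has index at most $s!<|T|!/2$. The image of $E_T$ on $T$ is thus a nontrivial normal subgroup, and it contains the alternating group.

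*Step 2: identifying the rows.* Let $R$ be row 1. Choose sets $T\ni2$ and $T'\ni3$ of size $s+4$ with $T\cap T'=\{1\}$. Take $g\in E_T$ that sends row 1 to row 2, and $g'\in E_{T'}$ that sends row 1 to row 3.

Let $\iota$ be the involution that exchanges $x$ and $gx$ for all $x\in R$. It agrees with $g$ on the rows in $T'$, so
$$gg'g^{-1}g'^{-1}=\iota\,(g'\iota g'^{-1})=\prod_{x\in R}(x\ \ gx)(g'x\ \ gx).$$
For each $l\ge3$, choose $d_l\in E_{\{3,\dots,m\}}$ that sends row 3 to row $l$. Label the points by $(1,x)=x$, $(2,x)=gx$ and $(l,x)=d_lg'x$. This labeling preserves masses.

Call a permutation *rigid* if it acts on $A$ as $(i,x)\mapsto(\pi i,x)$ and fixes the rest of $\Omega$. Conjugating the commutator above by $d_l$ gives a rigid 3-cycle on rows $1,2,l$. These 3-cycles generate $A_m$, so $E$ contains every rigid permutation with $\pi$ even.

*Step 3: the group $M$.* Each $g\in H$ acts on $A$ as $(i,x)\mapsto(\pi i,a_ix)$, where the $a_i$ are mass-preserving permutations of $R$. Let $M$ be generated by all the quotients $a_j^{-1}a_i$, over all $g\in H$.

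The image under $g$ of the copied partition has $a_i\mathcal P_0$ in row $\pi i$, and $a_i\in a_1M$. It is therefore determined by $a_1$ and by one $M$-image of $\mathcal P_0$ for each row. This gives the bound $s!\,D_M(\mathcal P_0)^m$.

*Step 4: $M$ is reduced.* Take $g$ as in Step 3 and distinct rows $i,j,l$. Let $\gamma$ and $\gamma'$ be the rigid cycles $(i\ j\ l)$ and $(\pi i\ \pi j\ \pi l)$. The element $\gamma^{-1}g^{-1}\gamma'g\in E$ preserves every row, is trivial outside rows $i,j,l$, and acts on row $i$ as $a_j^{-1}a_i$.

Conjugate such elements by rigid permutations and multiply them. This shows that every $u\in M$ is the action on row 1 of a row-preserving element of $E_{\{1,2,3\}}$, and also of a row-preserving element of $E_{\{1,4,5\}}$. The commutator of two such elements is supported on row 1. Hence $H$ contains $[M,M]$ acting on row 1 alone.

If $M$ contained the alternating group on five points of mass 1, then so would $[M,M]$, since $A_5$ is perfect. This is impossible because $H$ is reduced. ∎

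## References

[ACHK] E. Abbe, E. Cornacchia, J. Hązła, D. Kougang-Yombi. Learning high-degree parities: the crucial role of the initialization. arXiv:2412.04910.

[Ba] L. Babai. On the order of uniprimitive permutation groups. *Ann. of Math.*, 1981. On the order of doubly transitive permutation groups. *Invent. Math.*, 1982.

[BBT] L. Babai, R. Beals, P. Takácsi-Nagy. Symmetry and complexity. *STOC*, 1992.

[BP] L. Babai, L. Pyber. Permutation groups without exponentially many orbits on the power set. *J. Combin. Theory A*, 1994.

[BES] S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.

[Bh] D. Bhattacharyya. The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403.

[CK] P. Clote, E. Kranakis. Boolean functions, invariance groups, and parallel complexity. *SIAM J. Comput.*, 1991.

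[DM] J. Dixon, B. Mortimer. *Permutation Groups*. Springer, 1996.

[F] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

[FKLMSS] J. Forster, M. Krause, S. Lokam, R. Mubarakzjanov, N. Schmitt, H. U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. *FSTTCS*, 2001.

[GKS] B. Ghazi, P. Kamath, M. Sudan. Communication complexity of permutation-invariant functions. arXiv:1506.00273.

[HMPST] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, G. Turán. Threshold circuits of bounded depth. *JCSS*, 1993.

[KLLJW] B. Kiani, T. Le, H. Lawrence, S. Jegelka, M. Weber. On the hardness of learning under symmetries. arXiv:2401.01869.

[MFSL] H. Maron, E. Fetaya, N. Segol, Y. Lipman. On the universality of invariant networks. *ICML*, 2019.

[Ma] A. Maróti. On the orders of primitive groups. *J. Algebra*, 2002.

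[MCPZ] J. Martens, A. Chattopadhyay, T. Pitassi, R. Zemel. On the representational efficiency of restricted Boltzmann machines. *NIPS*, 2013.

[NY] I. Nachum, A. Yehudayoff. On symmetry and initialization for neural networks. arXiv:1907.00560.

[Ni] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

[RS] A. Razborov, A. Sherstov. The sign-rank of AC⁰. *SIAM J. Comput.*, 2010.

[Sh] A. Sherstov. The unbounded-error communication complexity of symmetric functions. *Combinatorica*, 2011.
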